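# A short proof of the convergence rate of functional linear prediction

Claude

*Autonomous unpublished manuscript*

**Abstract**

Shin and Hsing derived the convergence rate of the principal component predictor of a scalar response when the optimal predictor need not be a bounded linear functional of the observed curve. We give a short, self-contained proof of their theorem from one algebraic identity and one variance calculation. No eigenfunction has to be estimated. The proof dispenses with their eigenvalue spacing condition and widens the range of parameters for which the predictor is known to attain their minimax lower bound.

*Keywords:* Functional data; Principal component regression; Unbounded linear functional; Minimax rate

## 1. Introduction

A basic task in functional data analysis is to predict a real variable $Y$ from a random curve $X$. Let $X=\{X(t):t\in\mathcal T\}$ be a centered process on a compact interval, with paths in $L^2(\mathcal T)$ and a continuous covariance function. We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $L^2(\mathcal T)$. The covariance operator $T$ of $X$ has positive eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$, with orthonormal eigenfunctions $\phi_j$. Their closed span $\mathbb H$ contains $X$ almost surely, and all operators below act on $\mathbb H$.

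Suppose that $\mathbb E(Y)=0$ and that we observe independent copies $(X_i,Y_i)$, $1\le i\le n$, of $(X,Y)$. Put

$$\widehat T=\frac1n\sum_{i=1}^n\langle X_i,\cdot\rangle X_i,\qquad \widehat K_{YX}=\frac1n\sum_{i=1}^nY_iX_i .$$

Since $\widehat T$ has finite rank, $\mathbb H$ has an orthonormal basis of eigenfunctions $\widehat\phi_k$ of $\widehat T$, with eigenvalues $\widehat\lambda_1\ge\widehat\lambda_2\ge\cdots\ge0$. Functional principal component regression (FPCR) with cutoff $m$ predicts the response to a new curve $X$ by

$$\widehat\eta=\langle\widehat b,X\rangle,\qquad \widehat b=\sum_{k=1}^m\frac{\langle\widehat K_{YX},\widehat\phi_k\rangle}{\widehat\lambda_k}\,\widehat\phi_k . \tag{1.1}$$

We set $\widehat b=0$ if $\widehat\lambda_m=0$.

For the regression model $Y=\langle b,X\rangle+\varepsilon$, rates for FPCR were obtained by Cai and Hall [3] and Hall and Horowitz [6]. Shin and Hsing [11] showed that (1.1) also works for models such as $Y=X(1/2)+\varepsilon$, which may have no slope function. Their main result, Theorem 3.1 of [11], gives its rate under fourth moment conditions. The proof compares $\widehat\phi_j$ with $\phi_j$ for each $j\le m$. It uses six lemmas and leaves some twenty remainder terms to be checked against the rate.

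The purpose of this paper is to prove that theorem without comparing eigenfunctions. We write the error exactly as a truncation term plus a combination of centered sample means. The random operators that multiply these means all obey the same bound, and so do the variances of the means.

Several ingredients come from earlier work. Weighting by $(T+\tau I)^{-1/2}$ is standard in kernel regression; see Caponnetto and De Vito [4]. Our comparison of $\widehat T+\tau I$ with $T+\tau I$ is the change of norm used by Hucker and Wahl [7, Lemma 4]. Splitting the target at a population index below the cutoff appears in Wahl [13] and in Kim et al. [8]. The latter also place the split a constant factor above the spectral threshold. The identity (5.5) below is a rearrangement of the classical relation

$$(\widehat\lambda_k-\lambda_j)\langle\phi_j,\widehat\phi_k\rangle=\langle(\widehat T-T)\phi_j,\widehat\phi_k\rangle,$$

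which underlies the Davis–Kahan theorem [5] and is also used in [6,11]. Our contribution is to apply it to the whole truncated inverse of $\widehat T$, one $\phi_j$ at a time, so that no small eigenvalue difference is ever inverted.

Section 2 recalls the model. Section 3 states the results and compares them with the literature, and Section 4 gives a brief discussion. The proofs are in Section 5.

## 2. The functional linear prediction model

### 2.1. Linear prediction

Let $L_X^2$ be the mean square closure of the linear span of $\{X(t):t\in\mathcal T\}$. The linear prediction model (LPM) of [11], which has its roots in Parzen [10], is

$$Y=\eta+\varepsilon,\qquad \eta\in L_X^2,\qquad \mathbb E(\varepsilon\mid X)=0 .$$

The scores $U_j=\lambda_j^{-1/2}\langle X,\phi_j\rangle$ are orthonormal random variables. By the Karhunen–Loève expansion, their closed span contains every $X(t)$, and hence contains $\eta$. With $f_j=\mathbb E(\eta U_j)=\mathbb E(YU_j)$, we therefore have

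$$\eta=\sum_{j\ge1}f_jU_j,\qquad \mathbb E(YX)=\sum_{j\ge1}\lambda_j^{1/2}f_j\phi_j . \tag{2.1}$$

### 2.2. Linear regression

A slope function for $\eta$ exists only if $\sum_jf_j^2/\lambda_j<\infty$. However, every partial sum of $\eta$ has one:

$$\sum_{j\le\ell}f_jU_j=\langle b_\ell,X\rangle,\qquad b_\ell=\sum_{j\le\ell}\lambda_j^{-1/2}f_j\phi_j . \tag{2.2}$$

We will compare $\widehat b$ with a suitable $b_\ell$. No bound on $\|b_\ell\|$ is needed.

### 2.3. An example

Let $X$ be Brownian motion on $[0,1]$ and let $\eta=X(1/2)$. Then $\lambda_j=\{(j-1/2)\pi\}^{-2}$ and $\phi_j(t)=\sqrt2\sin\{(j-1/2)\pi t\}$. It follows that $|f_j|=\lambda_j^{1/2}|\phi_j(1/2)|=\lambda_j^{1/2}$, so there is no slope function.

## 3. The mean squared prediction rate

The error of a predictor $\widetilde\eta$, evaluated at a curve $X$ independent of the sample, is measured by

$$\|\widetilde\eta-\eta\|_{L_X^2}^2=\mathbb E\big[(\widetilde\eta-\eta)^2\mid X_i,Y_i,\ 1\le i\le n\big].$$

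In particular, $\|\langle u,X\rangle\|_{L_X^2}=\|T^{1/2}u\|$ for any $u\in\mathbb H$ determined by the sample. We use the following conditions.

- **(B1)** $\mathbb E(Y^4)\le C$.
- **(B2)** $\mathbb E(U_j^4)\le C$ for all $j$.
- **(B3)** For some $\alpha>1$ and $\kappa>1/2$, we have $C^{-1}j^{-\alpha}\le\lambda_j\le Cj^{-\alpha}$ and $|f_j|\le Cj^{-\kappa}$ for all $j$.

All three are contained in assumptions (A1)–(A3) of [11]. Those assumptions also include the spacing condition $\lambda_j-\lambda_{j+1}\ge C^{-1}j^{-\alpha-1}$, which we do not need. Part (ii) below is the conclusion of Theorem 3.1 of [11].

**Theorem 3.1.** *Suppose that (B1)–(B3) hold.*

*(i) Let $\xi>2$ and $\xi\ge2\kappa$. If $m=m_n$ are positive integers with $m=O(n^{1/\xi})$, then*

$$\|\widehat\eta-\eta\|_{L_X^2}=O_p\big(m^{1/2-\kappa}\big).$$

*(ii) In particular, put $\xi_o=2\max(\kappa,\alpha+1)$ and $\delta_o=(2\kappa-1)/\xi_o$, and take*

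$$\begin{aligned}
m_n&=[n^{1/\xi_o}], & \rho_n&=n^{-\delta_o/2} && \text{if }\kappa>\alpha+1,\\
m_n&=[\epsilon_nn^{1/\xi_o}], & \rho_n&=\epsilon_n^{-(2\kappa-1)/2}n^{-\delta_o/2} && \text{if }\kappa\le\alpha+1,
\end{aligned}$$

*where $\epsilon_n\downarrow0$ and $\epsilon_nn^{1/\xi_o}\to\infty$. Then $\|\widehat\eta-\eta\|_{L_X^2}=O_p(\rho_n)$.*

**Remarks.** (i) The admissible cutoffs in part (i) do not depend on $\alpha$. In the example of Section 2.3 we have $\alpha=2$ and $\kappa=1$. There, part (ii) gives a rate slightly slower than $n^{-1/12}$, whereas part (i) gives $n^{-\gamma}$ for any $\gamma<1/4$.

(ii) Prediction bounds for FPCR without a spacing condition are known under other hypotheses. For regression models, Brunel et al. [2] and Kim et al. [8] assume independent, light-tailed scores, while Wahl [13] and Hucker and Wahl [7] assume that $X$ is sub-Gaussian. Theorem 1 of [7] also has a short proof. However, its squared bias term is $\lambda_{m+1}\|b\|^2$, which requires a slope function and does not improve in order as $\kappa$ grows. Lin et al. [9] allow targets with no slope function, but take $\|X\|$ to be bounded. None of these results contains Theorem 3.1.

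For completeness, we also prove the lower bound of [11, Theorem 3.2]. Let $\mathcal B_n$ be the class of all measurable predictors based on the sample. Let $\mathcal F(\kappa,C)$ be the class of LPMs with $\mathbb E(\varepsilon^2)<C$ and $|f_j|\le Cj^{-\kappa}$ for all $j$.

**Theorem 3.2.** *For every $\kappa>1/2$ and $C>0$,*

$$\liminf_{n\to\infty}\,n^{(2\kappa-1)/(2\kappa)}\inf_{\widetilde\eta\in\mathcal B_n}\ \sup_{F\in\mathcal F(\kappa,C)}\mathbb E_F\|\widetilde\eta-\eta\|_{L_X^2}^2>0 .$$

Shin and Hsing showed that $\widehat\eta$ attains this rate in probability when $\kappa>\alpha+1$, and left the other cases open. Taking $\xi=2\kappa$ and $m=[n^{1/(2\kappa)}]$ in Theorem 3.1(i) shows that, under (B1)–(B3), it does so whenever $\kappa>1$.

## 4. Conclusions and discussion

(i) The rate of [11] follows from the identity (5.6) and a second moment calculation. The argument needs no perturbation expansion and no exponential inequality, and it treats all values of $\alpha$ and $\kappa$ at once.

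(ii) The upper bound is uniform over models that satisfy (B1)–(B3) with fixed constants. Section 5.2 gives the lower bound in probability as well as in expectation, using only models of this kind. For $\kappa>1$ and sufficiently large $C$, the rate is therefore minimax in probability over that class.

(iii) For $1/2<\kappa\le1$, Theorem 3.1 improves the rate of [11] but does not reach the lower bound. We do not settle whether $\widehat\eta$ attains it in that range.

## 5. Proofs

### 5.1. Proof of Theorem 3.1

In this subsection, $C$ denotes a constant that depends only on the constants in (B1)–(B3) and may change between occurrences. The operator norm is $\|\cdot\|_\infty$. Put

$$\tau=\lambda_m,\qquad W=(T+\tau I)^{-1/2},\qquad \Delta=\widehat T-T .$$

If $V$ is one of the variables $Y,U_1,U_2,\dots$, let $V_i$ be its value at the $i$th observation, and set

$$D(V)=\frac1n\sum_{i=1}^nV_iX_i-\mathbb E(VX).$$

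Directly from the definitions,

$$(\widehat T-\lambda_jI)\phi_j=\Delta\phi_j=\lambda_j^{1/2}D(U_j). \tag{5.1}$$

We work on the event $\mathcal E=\{\|W\Delta W\|_\infty\le1/4\}$. Since $\xi>2$, Lemma 5.1 below and Markov's inequality give $\mathbb P(\mathcal E^c)\le Cm^2/n\to0$. On $\mathcal E$, as quadratic forms,

$$\tfrac34(T+\tau I)\le\widehat T+\tau I\le\tfrac54(T+\tau I). \tag{5.2}$$

Comparing $m$th eigenvalues by the min–max principle, we get

$$\tau/2\le\widehat\lambda_m\le3\tau/2. \tag{5.3}$$

*The identity.* Let $\ell\ge0$ be the number of indices $j$ with $\lambda_j\ge3\tau$. It is nonrandom and less than $m$. Let $\widehat P_k$ be the orthogonal projection onto $\widehat\phi_k$, and define

$$G=\sum_{k\le m}\frac{\widehat P_k}{\widehat\lambda_k},\qquad G_j=G+\sum_{k>m}\frac{\widehat P_k}{\widehat\lambda_k-\lambda_j},\quad j\le\ell . \tag{5.4}$$

Every denominator here is at least $(\widehat\lambda_k+\tau)/3$ in absolute value. Indeed, (5.3) gives $\widehat\lambda_k\ge\tau/2$ for $k\le m$. For $k>m$ it gives $\lambda_j-\widehat\lambda_k\ge3\tau/2$ and $\widehat\lambda_k+\tau\le5\tau/2$.

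Evaluating both sides at each $\widehat\phi_k$ shows that $G_j(\widehat T-\lambda_jI)=I-\lambda_jG$. Apply this to $\lambda_j^{-1/2}\phi_j$ and use (5.1):

$$\lambda_j^{1/2}G\phi_j=\lambda_j^{-1/2}\phi_j-G_jD(U_j),\qquad j\le\ell. \tag{5.5}$$

By (1.1) and (2.1),

$$\widehat b=G\Big(D(Y)+r+\sum_{j\le\ell}\lambda_j^{1/2}f_j\phi_j\Big),\qquad\text{where } r=\sum_{j>\ell}\lambda_j^{1/2}f_j\phi_j .$$

Substituting (5.5) and recalling (2.2), we obtain

$$\widehat b-b_\ell=Gr+GD(Y)-\sum_{j\le\ell}f_j\,G_jD(U_j). \tag{5.6}$$

*One bound for all terms.* Let $S$ be any of the operators in (5.4). It is diagonal in the basis $(\widehat\phi_k)$, with entries at most $3/(\widehat\lambda_k+\tau)$ in absolute value. Hence, for all $u\in\mathbb H$,

$$\|T^{1/2}Su\|^2\le\tfrac43\|(\widehat T+\tau I)^{1/2}Su\|^2\le12\|(\widehat T+\tau I)^{-1/2}u\|^2\le16\|Wu\|^2 . \tag{5.7}$$

The first and last steps use the left inequality in (5.2), the last after taking inverses.

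Put $R^2=\sum_{j>\ell}f_j^2$. Then $\|\langle b_\ell,X\rangle-\eta\|_{L_X^2}=R$ and $\|Wr\|\le R$. By (5.6), (5.7) and the triangle inequality, on $\mathcal E$,

$$\|\widehat\eta-\eta\|_{L_X^2}\le5R+4\|WD(Y)\|+4\sum_{j\le\ell}|f_j|\,\|WD(U_j)\| . \tag{5.8}$$

*The rate.* Since $\lambda_{\ell+1}<3\lambda_m$, (B3) gives $\ell+1\ge m/C$, and so $R\le Cm^{1/2-\kappa}$. Taking expectations in (5.8) and using Lemma 5.1,

$$\mathbb E\big(1_{\mathcal E}\|\widehat\eta-\eta\|_{L_X^2}\big)\le Cm^{1/2-\kappa}+C\sqrt{\frac mn}\sum_{j\le m}j^{-\kappa}
=Cm^{1/2-\kappa}\Big\{1+\frac1{\sqrt n}\sum_{j\le m}\Big(\frac mj\Big)^{\kappa}\Big\}.$$

Because $\xi/2\ge\kappa$ and $\xi/2>1$, the last sum is at most $m^{\xi/2}\sum_{j\ge1}j^{-\xi/2}=O(\sqrt n)$. Markov's inequality and $\mathbb P(\mathcal E^c)\to0$ now prove (i).

Part (ii) is the case $\xi=\xi_o$, since $m_n^{1/2-\kappa}/\rho_n\to1$ for both choices of $m_n$. $\square$

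It remains to supply the variance calculation.

**Lemma 5.1.** *Under (B1)–(B3), for all $m,n\ge1$ and all $V\in\{Y,U_1,U_2,\dots\}$,*

$$\mathbb E\|WD(V)\|^2\le Cm/n\qquad\text{and}\qquad\mathbb E\|W\Delta W\|_\infty^2\le Cm^2/n .$$

**Proof.** Put $w_j=\lambda_j/(\lambda_j+\tau)$. By (B3),

$$\sum_{j\ge1}w_j\le m+\lambda_m^{-1}\sum_{j>m}\lambda_j\le Cm .$$

By (B1), (B2) and the Cauchy–Schwarz inequality, $\mathbb E(V^2U_j^2)\le C$. Expanding in the basis $(\phi_j)$ therefore gives

$$\mathbb E\|WD(V)\|^2=\frac1n\sum_{j\ge1}w_j\operatorname{var}(VU_j)\le\frac{Cm}n .$$

By (5.1), $W\Delta W\phi_j=w_j^{1/2}WD(U_j)$. Bounding the operator norm by the Hilbert–Schmidt norm,

$$\mathbb E\|W\Delta W\|_\infty^2\le\sum_{j\ge1}w_j\,\mathbb E\|WD(U_j)\|^2\le\frac{Cm^2}n .\qquad\square$$

### 5.2. Proof of Theorem 3.2

Like the proof in [11], this is a hypercube argument. We use Assouad's method [1] in its standard Hellinger form; see [12, Chapter 2].

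Fix a Gaussian process $X$ with eigenvalues $j^{-\alpha}$, $\alpha>1$, and cosine eigenfunctions. Choose $c>0$ with $\max(c,c^2)<C$, and put $q=\lceil n^{1/(2\kappa)}\rceil$ and $a=cq^{-\kappa}$, so that $na^2\le c^2$. For $\theta\in\{-1,1\}^q$, let

$$Y=a\sum_{j\le q}\theta_jU_j+\varepsilon,$$

where $\varepsilon\sim N(0,c^2)$ is independent of $X$. These models belong to $\mathcal F(\kappa,C)$. They also satisfy (B1)–(B3) with constants that do not depend on $n$ or $\theta$.

Given $\widetilde\eta$, let $t_j$ be the point of $[-a,a]$ nearest to $\mathbb E(\widetilde\eta U_j\mid X_i,Y_i,\ 1\le i\le n)$. If the prediction error is infinite, set $t_j=0$. Since the law of $X$ is fixed, $t_j$ is a function of the sample alone. By Bessel's inequality,

$$\|\widetilde\eta-\eta\|_{L_X^2}^2\ge L:=\sum_{j\le q}(t_j-a\theta_j)^2 .$$

Fix $j$ and all signs other than $\theta_j$. Let $p_\pm$ be the densities of the sample for $\theta_j=\pm1$, and let $U_{ij}$ be the $j$th score of $X_i$. Integrating out the responses and applying Jensen's inequality,

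$$\int\sqrt{p_+p_-}=\mathbb E\exp\Big(-\frac{a^2}{2c^2}\sum_{i=1}^nU_{ij}^2\Big)\ge e^{-1/2}.$$

By the Cauchy–Schwarz inequality, $(\int\sqrt{p_+p_-})^2\le2\int\min(p_+,p_-)$. Since $(t-a)^2+(t+a)^2\ge2a^2$ for all $t$,

$$\frac12\int\big\{(t_j-a)^2p_++(t_j+a)^2p_-\big\}\ge a^2\int\min(p_+,p_-)\ge\frac{a^2}{2e}.$$

Average over the remaining signs and sum over $j$. This shows that $\mathbb E_\theta(L)\ge qa^2/(2e)$ for some $\theta$. As $qa^2\sim c^2n^{-(2\kappa-1)/(2\kappa)}$, the theorem follows.

Finally, $L\le4qa^2$, so the same $\theta$ satisfies $\mathbb P_\theta\{L\ge qa^2/(4e)\}\ge1/(16e)$. This is the lower bound in probability mentioned in Section 4. $\square$
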